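# On the Throughput Limit of Transmit-Only Sensor Networks: Sharp SINR Thresholds for Exceeding One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cluster-head that collects packets of equal duration, sent by transmit-only sensors at Poisson epochs. A packet can be decoded if its SINR, with the interference averaged over the packet, is at least $\gamma$. There is no interference cancellation. Błaszczyszyn and Radunović optimized static admission policies in this model for a given deployment. We ask how much more can be obtained when the deployment, the powers and the admission rule are all unrestricted.

Widely spread powers deliver, in the limit, half a packet per packet duration. We prove that for $\gamma\ge3$ nothing does better, whatever the fading, and that without fading the constant 3 is sharp. Under Rayleigh fading we characterize the critical threshold exactly. It is $\gamma_R\approx2.7182824$, which exceeds $e$ by about $6\cdot10^{-7}$. For $\gamma\ge5$ we also find the best throughput of static policies, about $0.28$. Limits on coverage and network cost follow.

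## I. Introduction

Transmit-only sensors cannot coordinate, so the channel to their cluster-head is a non-slotted Aloha channel with capture. Błaszczyszyn and Radunović [1] modeled it as an Erlang loss system with interference. They found the admission policies that optimize certain bounds on throughput and coverage, and left the choice of sensor density, powers and sending rates for future work. In this paper we look for the *limit of all these optimizations together*.

There is a natural benchmark. Suppose that a packet is received exactly when it is stronger than every packet overlapping it. At load $\lambda$, with no ties, the throughput is $(1-e^{-2\lambda})/2$, the intensity of a Matérn hard-core process [5]. This tends to $1/2$.

With the interleaving assumed in [1], the benchmark is not obviously a bound. A weak packet survives a short overlap with a strong one, and two overlapping packets may both be decoded. In the absence of noise and fading, a periodic schedule even carries more than one packet per packet duration, for every finite $\gamma$.

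We show that for Poisson traffic *the benchmark is the exact limit once $\gamma$ reaches a critical value*. This value lies between $e$ and 3 for every fading law. It equals 3 without fading. Under Rayleigh fading, homogeneous deployments suggest the value $e$, but powers in geometric progression do slightly better and determine the true value. Below the critical value we prove that $1/2$ is exceeded, but we do not find the exact optimum.

*Related work.* Multiple power levels in Aloha go back to Metzner [2]. LaMaire, Krishna and Zorzi [3] optimized the levels in the slotted case, and Borchardt [4] evaluated unslotted systems with several levels. The closest results after [1] are those of Błaszczyszyn and Mühlethaler [6]–[8], who computed reception probabilities with averaged interference for given Poisson deployments. Example III.2 follows readily from their calculation, and its insensitivity to fading is of the kind found in [9]. We know of no earlier sharp bound over all power distributions for averaged interference.

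Our proofs borrow three ideas. Lemma A.1 is a continuous form of Landau's condition on tournament scores [10]. Proposition A.4 is a two-sample inequality in the spirit of Alon and Yuster [11]. Proposition A.5 uses the linear programming method of Cohn, Elkies and Kumar [12], [13], with a classical interpolation formula (see [14]).

Section II gives the model and Section III the results. Section IV compares some numerical values, and Section V concludes. The main proofs are in the Appendix.

## II. System assumptions

### A. Events and traffic

The packet duration is the unit of time. Packet $n$ starts at time $T_n$ and has mean received power $P_n$. The points $(T_n,\log P_n)$ form a Poisson process of intensity $dt\,\mu(dz)$. We call the measure $\mu$ the *traffic* and its total mass $\lambda$ the *load*. In the Poisson rain model of [1], every choice of sensor density, path-loss, sending rates and powers yields such a measure. This includes powers drawn independently for each packet.

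The fading variables $H_n>0$ are i.i.d. copies of a variable $H$ of mean 1. *No fading* means $H\equiv1$, and *Rayleigh fading* means that $H$ is exponential.

### B. Reception

As in [1], packet $n$ is *decodable* if

$$P_nH_n\ge\gamma\Big(W+\sum_{i\ne n}(1-|T_i-T_n|)^+P_iH_i\Big),\tag{2.1}$$

where $W\ge0$ is an independent noise power. Only decodable packets can be received.

A *static policy* declares each packet admissible independently, with a probability that may depend on its location or power. The cluster-head locks on any admissible packet that finds it idle, and stays locked until that packet ends. This class contains the policies of [1].

### C. Performance metrics

Let $S(\mu)$ be the rate of decodable packets, and put

$$C_H(\gamma)=\sup_{\mu\text{ finite}}S(\mu).$$

This is the best throughput of a cluster-head that demodulates every packet. It therefore bounds the throughput of *every* admission rule, including adaptive, preemptive and clairvoyant ones. Let $C_H^{\rm stat}(\gamma)$ be the supremum of the throughput over finite traffics and static policies.

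*Remark:* Restricting $\mu$ to a subset only removes interference. By monotone convergence, upper bounds on $C_H$ thus hold for $\sigma$-finite traffics too. Multiplying all powers by a large constant makes the noise negligible. So in lower bounds we may use a $\sigma$-finite $\mu$ and $W=0$, provided we count only packets satisfying (2.1) strictly.

## III. Analysis

### A. The throughput limit

Define

$$K_R(y)=1-\frac{\log(1+\gamma e^{y})}{\gamma e^{y}}-\frac{\log(1+\gamma e^{-y})}{\gamma e^{-y}}.$$

Let $\gamma_R$ be the least $\gamma$ for which

$$\sum_{n\in\mathbb Z}K_R(nh)\ge0\quad\text{for all }h>0.\tag{3.1}$$

The following is our main result.

**Proposition III.1.**

1. *For every fading law, $C_H(\gamma)=1/2$ if $\gamma\ge3$, and $C_H(\gamma)>1/2$ if $\gamma<e$.*
2. *Without fading, $C_H(\gamma)>1/2$ for every $\gamma<3$.*
3. *Under Rayleigh fading, $C_H(\gamma)=1/2$ if $\gamma\ge\gamma_R$, and $C_H(\gamma)>1/2$ if $\gamma<\gamma_R$. Moreover,*
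$$2\cdot10^{-7}<\log\gamma_R-1<2.25\cdot10^{-7}.$$

*In both cases of equality above, every traffic of load $\lambda$ satisfies $S(\mu)\le(1-e^{-2\lambda})/2$.*

*Proof.* The upper bounds follow from Corollary A.2 and Propositions A.4 and A.5. The strict inequalities in parts 2 and 3 follow from Proposition A.3, and Proposition A.5 locates $\gamma_R$. The next two examples give the remaining lower bounds. ∎

**Example III.2 (homogeneous deployment).** Let packets of mean power above $p$ arrive at rate $p^{-\delta}$, where $0<\delta<1$, and let $W=0$. This corresponds to a homogeneous plane with path-loss exponent $2/\delta$. Received powers above $p$ have rate $\mathbf E[H^\delta]p^{-\delta}$. By scaling, $S(\mu)$ does not depend on the fading law.

Under Rayleigh fading, (A.2) below shows that a packet of mean power $p$ is decodable with probability

$$\exp\Big(-\frac{2}{1+\delta}\,\frac{\pi\delta}{\sin\pi\delta}\,(\gamma/p)^\delta\Big);$$

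cf. [7]. Integration gives

$$S(\mu)=\frac{1+\delta}{2}\,\frac{\sin\pi\delta}{\pi\delta}\,\gamma^{-\delta}.\tag{3.2}$$

This is continuous in $\gamma$, so equality in (2.1) has probability zero. If $\gamma<e$, then (3.2) exceeds $1/2$ for small $\delta$. If $\gamma\ge e$, it is below $1/2$ for all $\delta$.

**Example III.3 (one preemptive demodulator).** Use $J$ mean powers $q^{J+1-j}$, $1\le j\le J$, each at rate $\lambda/J$. Let the cluster-head switch to an arriving packet whenever it is stronger than all packets then on the air.

With probability $e^{-2\lambda j/J}$, a packet of level $j$ overlaps no packet of levels $1,\dots,j$. Given this event, it is received with probability tending to 1 as $q\to\infty$. Letting next $J\to\infty$ and then $\lambda\to\infty$, we see that a single demodulator approaches throughput $1/2$, for every $\gamma$ and every fading law.

### B. Limits of static policies

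For $\lambda>0$, let $T$ be exponential with parameter $\lambda$ and let $t=(1-T)^+$. Put

$$\sigma=\max_{\lambda>0}\frac1{1+\lambda}\,\mathbf E\Big[\frac{1-e^{-\lambda(1+t)}}{1+t}\Big].\tag{3.3}$$

**Proposition III.4.** *For every fading law, $C_H^{\rm stat}(\gamma)\le1/3$ if $\gamma\ge3$, and $C_H^{\rm stat}(\gamma)=\sigma$ if $\gamma\ge5$.*

The proof is in Appendix E. Numerically $\sigma\approx0.28$. Hence, for $\gamma\ge5$, the best static design can be improved by exactly the factor $1/(2\sigma)\approx1.8$. By Example III.3, one preemptive demodulator with a suitable traffic approaches all of this gain.

### C. Coverage and network cost

As in [1], let $\rho(x)$ be the rate per unit area of packets received from location $x$. Let $\lambda_e$ be the rate at which a cluster-head senses events itself.

**Corollary III.5.** *Assume $\gamma\ge3$, or Rayleigh fading and $\gamma\ge\gamma_R$.*

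1. *If one cluster-head achieves $\rho\ge D$ on a domain $\mathbb D$, then $D|\mathbb D|\le1/2$. If the path-loss on $\mathbb D$ lies between positive constants and powers are unconstrained, every $D<1/(2|\mathbb D|)$ is achievable.*
2. *A spatially periodic network that delivers information at density $D$ needs a cluster-head density $\lambda_c\ge D/(\lambda_e+1/2)$. It is therefore cheaper than a network of cluster-heads alone by a factor of at most $1+1/(2\lambda_e)$.*

*Proof.* Each cluster-head receives at rate at most $1/2$ and senses at rate $\lambda_e$. This gives both bounds, even if a packet lost by one cluster-head may be received by another. A network of cluster-heads alone needs density $D/\lambda_e$.

For achievability in part 1, spread the sensors uniformly and let each packet choose one of the emission levels of Example III.3 at random. The lower bound in that example then holds uniformly in the location. ∎

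## IV. Numerical results

Below the critical value we have only bounds. For Rayleigh fading and $\gamma\le1$, Appendix A shows that

$$\frac1{2ef_\gamma}\le C_H(\gamma)\le\frac1{4f_\gamma},\qquad f_\gamma=1-\frac{\log(1+\gamma)}\gamma.\tag{4.1}$$

The table compares designs under Rayleigh fading, without noise. The exponent 3.3 and the threshold $\gamma=1$ are those used in [1].

| Design | $\gamma=1$ | $\gamma=3$ | $\gamma=5$ |
|---|---|---|---|
| Homogeneous plane, exponent 3.3, all decodable packets | 0.40 | 0.20 | 0.15 |
| Equal mean powers, best load, all decodable packets | 0.60 | 0.34 | 0.29 |
| Best traffic, best static policy | not determined | $\le1/3$ | $\approx0.28$ |
| Best traffic, any admission rule | between 0.599 and 0.815 | $1/2$ | $1/2$ |

At the critical thresholds, the extremal progressions of powers have ratio 3 without fading, and a ratio between 3.6 and 3.81 under Rayleigh fading.

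## V. Implementation issues and concluding remarks

For $\gamma\ge3$, that is from about 4.8 dB upwards, no deployment or admission rule takes a cluster-head with Poisson traffic beyond half a packet per packet duration. Larger gains require a change of model, such as a lower threshold, interference cancellation or non-Poisson sending times.

Our constructions use a large range of powers. Under a power constraint the upper bounds remain valid but need not be tight. The difference $\gamma_R-e$ is far too small to matter in practice. It does show that the critical traffic is a discrete one, which the usual power-law models miss. The exact value of $C_H(\gamma)$ below the critical threshold remains open.

## Appendix: Mathematical details

### A. Reduction to pairs of packets

By Slivnyak's theorem, the packets overlapping a typical packet form a Poisson process of intensity $2\,du\,\mu(dz')$, where $u\in(0,1)$ is the overlap.

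Let $\chi_0(y)=\mathbf 1(y>0)$ and $\chi_R(y)=e^y/(1+e^y)$. For either choice of $\chi$, put

$$F(y)=\int_0^1\chi(y+\log\gamma u)\,du,\qquad K(y)=F(y)+F(-y)-1.$$

Then $F_0(y)=(1-e^{-y}/\gamma)^+$, and $K_R$ is the function of Section III. Both $K_0$ and $K_R$ are nondecreasing in $\gamma$, and $K_R$ is strictly increasing. Also,

$$K=\frac1\gamma\int_0^\gamma\psi_v\,dv,\qquad\psi_v(y)=\chi(y+\log v)+\chi(-y+\log v)-1.\tag{A.1}$$

The function $\psi_v$ is nondecreasing in $v$. It is nonpositive for $v<1$ and nonnegative for $v>1$.

Under Rayleigh fading with $W=0$, the Poisson Laplace functional shows that a packet of mean power $e^z$ is decodable with probability

$$e^{-G(z)},\qquad G(z)=2\int F(z'-z)\,\mu(dz'),\tag{A.2}$$

where $F=F_R$. Noise only lowers this probability.

Without fading, (A.2) with $F=F_0$ is the probability that no single interferer destroys the packet. It is therefore an upper bound. Any fading law reduces to this case on replacing $P_n$ by $P_nH_n$, which preserves the load.

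**Lemma A.1.** *Let $\mu$ have finite mass $\lambda$, and let $G\ge0$ and $c>0$. If $\int_AG\,d\mu\ge c\,\mu(A)^2/2$ for all measurable $A$, then*

$$\int e^{-G}d\mu\le\frac{1-e^{-c\lambda}}c.$$

*Proof.* For $s>0$, the choice $A=\{G<s\}$ gives

$$\int(s-G)^+d\mu\le\max_{0\le m\le\lambda}\big(sm-cm^2/2\big)=\int_0^\lambda(s-cu)^+du.$$

Multiply by $e^{-s}$ and integrate over $s$, using $\int_0^\infty(s-x)^+e^{-s}ds=e^{-x}$ for $x\ge0$. ∎

Call $K$ *copositive* if $\iint K(z-z')\,\nu(dz)\nu(dz')\ge0$ for every finite positive measure $\nu$.

**Corollary A.2.** *If $K_0$ is copositive, then $S(\mu)\le(1-e^{-2\lambda})/2$ for every fading law. If $K_R$ is copositive, the same holds under Rayleigh fading.*

*Proof.* Keep only the interferers in $A$ and symmetrize. This gives

$$\int_AG\,d\mu\ge\iint_{A\times A}\big(1+K(z-z')\big)\,\mu(dz)\mu(dz')\ge\mu(A)^2.$$

Apply Lemma A.1 with $c=2$. ∎

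The same argument gives (4.1). In the Rayleigh case, $\psi_v(y)=(v^2-1)/(1+v^2+2v\cosh y)$, which is least at $y=0$ when $v\le1$. So $1+K_R\ge2f_\gamma$ for $\gamma\le1$, and the lemma applies with $c=4f_\gamma$. For the lower bound, take a single power at load $1/(2f_\gamma)$.

### B. Powers in geometric progression

**Proposition A.3.** *We have $C_H(\gamma)>1/2$ under Rayleigh fading if (3.1) fails, and without fading if $\gamma<3$.*

*Proof.* Give mass $m/2$ to each of the points $-jh$, $j\ge1$, and let $W=0$. Put

$$\Sigma=\sum_{n\in\mathbb Z}K(nh),\qquad\tau_j=\sum_{n\ge j}\big(1-F(nh)\big).$$

Since $1-F(y)=O(ye^{-y})$ as $y\to\infty$, the sum $\sum_j\tau_j$ is finite. Pairing $n$ with $-n$ gives

$$G(-jh)=m\sum_{n<j}F(nh)=m\big(j-\tfrac12+\tfrac12\Sigma+\tau_j\big).$$

Therefore, as $m\to0$,

$$\int e^{-G}d\mu\ge\frac{e^{-m\Sigma/2}}2\Big(\frac{m/2}{\sinh(m/2)}-m^2\sum_j\tau_j\Big)=\frac12-\frac{m\Sigma}4+O(m^2).\tag{A.3}$$

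If $\Sigma<0$, this exceeds $1/2$ for small $m$. This settles the Rayleigh case.

Without fading, we may assume $2\le\gamma<3$ by monotonicity. Take $h=\log\gamma$. Then $K_0(0)=1-2/\gamma$ and $K_0(nh)=-\gamma^{-|n|-1}$ for $n\ne0$. Hence

$$\Sigma=\frac{\gamma-3}{\gamma-1}<0.$$

It remains to account for packets destroyed by several interferers together. Give each interferer the weight $X=\gamma ue^{z'-z}$, and let $Y$ be the sum of the weights that are at most 1. The packet satisfies (2.1) strictly if no weight exceeds 1 and $Y<1$. These two events are independent, and the first has probability $e^{-G(z)}$.

Each level contributes weights of total intensity $m$, uniform on $(0,\gamma^n)$, with a different integer $n$ for each level. Thus $\mathbf EY\le\frac m2\sum_n\gamma^{-|n|}\le\frac32m$. Also, the intensity of the weights has density at most $2m$ on $(\frac12,1]$.

Suppose that $Y\ge1$. If all its terms are at most $\frac12$, then $\sum_{i\ne i'}X_iX_{i'}\ge Y(Y-\frac12)\ge\frac12$. By Markov's inequality, this has probability at most $2(\mathbf EY)^2$. By the Campbell–Mecke formula, the other case has probability at most

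$$2m\int_{1/2}^1\mathbf P(Y\ge1-x)\,dx\le2m\,\mathbf EY.$$

So $\mathbf P(Y\ge1)\le8m^2$ at every level. The throughput is at least $1-8m^2$ times (A.3), which exceeds $1/2$ for small $m$. ∎

### C. Arbitrary fading

**Proposition A.4.** *$K_0$ is copositive for $\gamma\ge3$.*

For $\gamma=3$, this says that $\mathbf E\min(3,Q/Q')\le3/2$ for all i.i.d. positive $Q,Q'$.

*Proof.* It suffices to treat $\gamma=3$. Let $h=\log3$. Then

$$K_0(y)=1-\tfrac23\cosh y\quad(|y|\le h),\qquad K_0(y)=-\tfrac13e^{-|y|}\quad(|y|\ge h).$$

So $K_0$ is concave on each interval $[nh,(n+1)h]$.

Take $U$ uniform on $(0,1)$ and put $[z]=\lfloor z/h+U\rfloor$. The difference $[z]-[z']$ has mean $(z-z')/h$ and takes only the two neighbouring integer values. Concavity gives

$$K_0(z-z')\ge\mathbf E\,K_0\big(h([z]-[z'])\big).$$

Now $K_0(0)=\frac13$, while the values $K_0(nh)=-3^{-|n|-1}$, $n\ne0$, sum to $-\frac13$. With $m_i=\nu\{z:[z]=i\}$, we obtain

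$$\sum_{i,j}m_im_jK_0\big((i-j)h\big)=\frac12\sum_{i\ne j}3^{-|i-j|-1}(m_i-m_j)^2\ge0.$$

Averaging over $U$ completes the proof. ∎

### D. Rayleigh fading

**Proposition A.5.** *The number $\gamma_R$ exists, and $2\cdot10^{-7}<\log\gamma_R-1<2.25\cdot10^{-7}$. The kernel $K_R$ is copositive for $\gamma\ge\gamma_R$.*

*Proof.* We first find a threshold at which one of the sums (3.1) vanishes. At this threshold we write $K=K_R$ as a nonnegative function plus a positive definite one. Until Step 5, we assume that $\ell=\log\gamma$ satisfies $2\cdot10^{-7}\le\ell-1\le2.25\cdot10^{-7}$.

**Step 1: the Fourier transform.** We have $\psi_v(y)=\chi_R(y+\log v)-\chi_R(y-\log v)$, and the logistic density has Fourier transform $\pi\omega/\sinh\pi\omega$. So $\psi_v$ has transform $2\pi\sin(\omega\log v)/\sinh\pi\omega$. By (A.1),

$$\hat K(\omega)=\int K(y)e^{i\omega y}dy=\operatorname{Im}Z(\omega),\qquad Z(\omega)=\frac{2\pi e^{i\ell\omega}}{(1+i\omega)\sinh\pi\omega}.$$

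Thus $\hat K(0)=2(\ell-1)$. For $\omega>0$ we have $\hat K=a\sin\theta$, where

$$a(\omega)=\frac{2\pi}{\sqrt{1+\omega^2}\,\sinh\pi\omega},\qquad\theta(\omega)=\ell\omega-\arctan\omega.$$

For $\omega\ge4.4$, the function $Z'/Z=i\ell-i/(1+i\omega)-\pi\coth\pi\omega$ has modulus below $3.51$, and its derivative has modulus below $0.05$. Hence

$$|\hat K'|\le3.6\,a,\qquad|\hat K''|\le13\,a\qquad(\omega\ge4.4).\tag{A.4}$$

Also $a(\omega+s)\le e^{-\pi s}a(\omega)$ for $s\ge0$.

Put $g=-\hat K$. Direct evaluation gives

$$a(5.6)<5.1\cdot10^{-8},\qquad a(7.05)<4.3\cdot10^{-10},\qquad a(9.4)<2\cdot10^{-13},$$

and, with errors below $0.001$,

$$10^7g(4.7)=1.982,\qquad10^7g(4.8)=2.091,\qquad10^7g(4.9)=1.966.\tag{A.5}$$

Let $\omega_1\in(4.49,4.5)$ solve $\theta(\omega_1)=\pi$. On $(\omega_1,5.6]$ we have $0<\theta-\pi<1.07$, so $g>0$ and $\sin^2\theta<0.77$. There we also have $\theta'^2>0.907$, $0<\theta''<0.021$ and $(\log a)''<0.043$. Consequently,

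$$(\log g)''=(\log a)''-\frac{\theta'^2-\theta''\sin\theta\cos\theta}{\sin^2\theta}<-1.1\quad\text{on }(\omega_1,5.6].\tag{A.6}$$

Log-concavity and (A.5) imply that $g\le g(4.8)^2/g(4.9)<2.23\cdot10^{-7}$ on $[4.7,4.9]$.

**Step 2: the critical progression.** For $h=2\pi/\omega$, Poisson summation gives

$$E_\ell(\omega):=h\sum_nK(nh)=2(\ell-1)-2g(\omega)+2\sum_{k\ge2}\hat K(k\omega).$$

On $[4.7,4.9]$ the last term has modulus below $5\cdot10^{-13}$. So $\min_{[4.7,4.9]}E_\ell$ is negative at the lower end of our range of $\ell$ and positive at the upper end. Fix an intermediate value $\ell=\ell^*$ at which this minimum is zero, and let $\omega_0$ attain it. By (A.5),

$$4.7<\omega_0<4.9,\qquad\epsilon:=g(\omega_0)>2.08\cdot10^{-7}.$$

Put $\kappa(\xi)=\hat K(\omega_0\xi)$. Since $E_\ell(\omega_0)=E_\ell'(\omega_0)=0$,

$$\sum_{k\in\mathbb Z}\kappa(k)=0,\qquad\sum_{k\ge1}k\kappa'(k)=0,\qquad\kappa(1)=-\epsilon.\tag{A.7}$$

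Let $b(\xi)=a(4.7\xi)$. For $\xi\ge1$, (A.4) gives $|\kappa|\le b$, $|\kappa'|\le18b$ and $|\kappa''|\le314b$. Moreover, $b(k)\le2\cdot10^{-13}(4\cdot10^{-7})^{k-2}$ for $k\ge2$.

**Step 3: the nonnegative part.** Let $N$ be the even function that vanishes outside $[-1,1]$ and is given on $[0,1]$ by

$$N(t)=(1-t)\sum_{k\in\mathbb Z}\kappa(k)\cos2\pi kt-\frac1\pi\sum_{k\ge1}\kappa'(k)\sin2\pi kt.$$

Termwise integration gives

$$\tilde N(\xi):=\int N(t)e^{2\pi i\xi t}dt=\frac{\sin^2\pi\xi}{\pi^2}\sum_{k\in\mathbb Z}\Big(\frac{\kappa(k)}{(\xi-k)^2}+\frac{\kappa'(k)}{\xi-k}\Big).\tag{A.8}$$

So $\tilde N$ and $\kappa$ have the same values and derivatives at the integers.

Let $N_0(t)=4\epsilon(1-|t|)^+\sin^2\pi t$. By (A.7), on $[0,1]$,

$$N-N_0=-\sum_{k\ge2}\Big[4\kappa(k)(1-t)\sin^2\pi kt+\frac{\kappa'(k)}\pi\big(\sin2\pi kt-k\sin2\pi t\big)\Big].$$

We have $|\sin\pi kt|\le k\sin\pi t$. Together with the identity $\sin k\phi=\sin\phi\sum_{j=0}^{k-1}\cos(k-1-2j)\phi$, this gives

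$$|\sin2\pi kt-k\sin2\pi t|\le2k^3|\sin2\pi t|\sin^2\pi t\le4\pi k^3(1-t)\sin^2\pi t.$$

Therefore

$$|N-N_0|\le\frac{N_0}\epsilon\sum_{k\ge2}(k^2+18k^3)\,b(k)\le10^{-3}N_0.\tag{A.9}$$

In particular $N\ge0$. Since $\int N_0=2\epsilon$, computing the transform of $N_0$ also gives

$$-\tilde N(\xi)\ge\epsilon\Big[\Big(\frac{\sin\pi(\xi-1)}{\pi(\xi-1)}\Big)^2\varphi(\xi)-0.002\Big],\qquad\varphi(\xi)=\frac{6\xi^2-2}{\xi^2(\xi+1)^2}.\tag{A.10}$$

The squared factor is at least $4/\pi^2$ when $|\xi-1|\le\frac12$.

**Step 4: $\kappa\ge\tilde N$ everywhere.** Both functions are even. Write $\omega=\omega_0\xi\ge0$ and consider five ranges.

*(i) $\omega\le3$.* Let $x=\ell\omega$ and $r=\pi\omega/((1+\omega^2)\sinh\pi\omega)$. Here $r>1.5\cdot10^{-4}$ and $1-r\cos x\le4\omega^2$. Also $\sin x-x\cos x\ge x^3/3-x^5/30\ge\omega^3/31$. So

$$\hat K(\omega)-\hat K(0)=2r\,\frac{\sin x-x\cos x}\omega-2(\ell-1)(1-r\cos x)\ge2\omega^2\Big(\frac r{31}-4(\ell-1)\Big)\ge0.$$

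Since $N\ge0$, we conclude that $\tilde N(\xi)\le\tilde N(0)=\kappa(0)\le\kappa(\xi)$.

*(ii) $3\le\omega\le\omega_1$.* Here $0.6\le\xi\le1$, so $\varphi\ge0.04$. By (A.10), $\tilde N<0\le\kappa$.

*(iii) $\omega_1<\omega\le5.6$.* Let $u=\omega-\omega_0$, so that $|u|\le0.9$. Let $s=g'(\omega_0)/\epsilon$. By (A.7), $|s|<10^{-5}$. By (A.6),

$$g(\omega)\le\epsilon\,e^{su-0.55u^2}\le\epsilon\,(1+su-0.4u^2).$$

The second inequality uses $e^w\le1+w+\frac12w^2e^{w^+}$, where $w=su-0.55u^2$ satisfies $w^2\le u^2/4$ and $w^+<10^{-5}$.

The function $\omega\mapsto-\tilde N(\omega/\omega_0)$ has the same value and slope as $g$ at $\omega_0$. By (A.9), its second derivative has modulus at most

$$\Big(\frac{2\pi}{\omega_0}\Big)^2\int t^2N(t)\,dt\le1.001\Big(\frac{2\pi}{4.7}\Big)^2\Big(\frac13+\frac1{\pi^2}\Big)\epsilon<0.8\,\epsilon.$$

Hence $-\tilde N\ge\epsilon(1+su-0.4u^2)\ge g=-\kappa$.

*(iv) $\omega\ge5.6$ and $\xi\le\frac32$.* The function $\varphi$ decreases on $[1,\infty)$, and $\varphi(\frac32)>0.81$. By (A.10), $-\tilde N\ge0.32\,\epsilon>a(5.6)\ge|\kappa|$.

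*(v) $\xi>\frac32$.* We may assume that $\xi$ is not an integer. Let $n\ge2$ be a nearest integer, and put

$$A_k=\frac1{(\xi-k)^2}+\frac1{(\xi+k)^2}-\frac2{\xi^2}=\frac{2k^2(3\xi^2-k^2)}{\xi^2(\xi^2-k^2)^2},$$

$$V_k=\frac{2k}{\xi^2-k^2}-\frac{2k}{\xi^2-1}=\frac{2k(k^2-1)}{(\xi^2-k^2)(\xi^2-1)}.$$

By (A.7) and (A.8),

$$\frac{\pi^2(\kappa-\tilde N)(\xi)}{\sin^2\pi\xi}=\epsilon A_1-\sum_{k\ge2,\,k\ne n}\big(\kappa(k)A_k+\kappa'(k)V_k\big)+R,\tag{A.11}$$

where $R=\pi^2\kappa(\xi)/\sin^2\pi\xi-\kappa(n)A_n-\kappa'(n)V_n$.

The first term is at least $6\epsilon\,\xi^{-4}>1.2\cdot10^{-6}\xi^{-4}$.

For $k\ne n$ we have $|\xi-k|\ge\frac12$, so $\xi^2/|\xi^2-k^2|\le k+1$. This gives $|A_k|\le5k^6\xi^{-4}$ and $|V_k|\le6k^4\xi^{-4}$. The sum in (A.11) thus has modulus below $10^{-9}\xi^{-4}$.

To bound $R$, note that

$$\Big|\frac{\pi^2}{\sin^2\pi\xi}-\frac1{(\xi-n)^2}\Big|\le6,\qquad\Big|A_n-\frac1{(\xi-n)^2}\Big|\le1,\qquad\Big|V_n-\frac1{\xi-n}\Big|\le3.5.$$

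Taylor's formula for $\kappa$ at $n$ now gives $|R|\le(157+6+1+63)\,b(\min(\xi,n))$. By the exponential decay of $b$, we have $\xi^4b(\min(\xi,n))\le(\frac32)^4b(\frac32)$. So $|R|<5\cdot10^{-7}\xi^{-4}$, and (A.11) is positive.

**Step 5: conclusion.** Let $h_0=2\pi/\omega_0$. The continuous integrable function $h_0K(h_0t)-N(t)$ has the nonnegative integrable transform $\kappa-\tilde N$. It is therefore positive definite. As $N\ge0$, the kernel $K$ is copositive at $\gamma=e^{\ell^*}$, and hence at all larger $\gamma$.

Copositivity implies (3.1): apply it to the counting measure on $\{h,\dots,Jh\}$, divide by $J$ and let $J\to\infty$. For $\gamma<e^{\ell^*}$, strict monotonicity gives $\sum_nK_R(nh_0)<0$. Thus $\gamma_R=e^{\ell^*}$. ∎

### E. The Erlang loss system

*Proof of Proposition III.4.* Deleting the non-admissible packets can only help. Let $\nu$ be the intensity of the received log-powers of admissible packets, and let $\lambda$ be its mass.

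We use the following facts from [1, Proposition A.2 and its proof]. An admissible packet arriving at time 0 finds the cluster-head idle with probability $1/(1+\lambda)$. Given this event, the overlapping admissible packets form a Poisson process of rate $\lambda$ on $(-1,-T]\cup(0,1)$, with their original independent marks. Here $T$ is exponential with parameter $\lambda$.

With $t=(1-T)^+$, the throughput is therefore at most $(1+\lambda)^{-1}\mathbf E\int e^{-G_t}d\nu$, where

$$G_t(z)=\int\!\!\int_0^1\big(1+\mathbf 1(u<t)\big)\,\chi_0(z'-z+\log\gamma u)\,du\,\nu(dz').$$

Symmetrization gives

$$\int_AG_t\,d\nu\ge\frac12\iint_{A\times A}\big(1+t+M_t(z-z')\big)\,\nu(dz)\nu(dz'),\qquad M_t=\int_0^1\big(1+\mathbf 1(u<t)\big)\psi_{\gamma u}\,du.$$

Let $\gamma\ge3$. Then $G_t\ge G_0$, and $M_0=K_0$ is copositive. Lemma A.1 with $c=1$ bounds the throughput by $(1-e^{-\lambda})/(1+\lambda)$. This is below $1/3$, since $e^{-\lambda}\ge(1+\log3-\lambda)/3$.

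Let $\gamma\ge5$. The signs and the monotonicity of $\psi_v$ give

$$\gamma M_t\ge2\int_0^1\psi_v\,dv+\int_1^5\psi_v\,dv\ge2\int_0^3\psi_v\,dv.$$

The last kernel is copositive by (A.1) and Proposition A.4. Lemma A.1 with $c=1+t$ bounds the throughput by $\sigma$.

Conversely, take the traffic of Example III.3 and admit every packet. Given $t$, an accepted packet of level $j$ overlaps no packet of levels $1,\dots,j$ with probability $e^{-(1+t)\lambda j/J}$. Letting $q\to\infty$ and then $J\to\infty$ yields the expression maximized in (3.3). ∎
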